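# A Priori Suboptimality Bounds for Combinatorial Dynamical Systems without Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a payoff evaluated along the trajectory of a nonlinear system whose vector field depends on $m$ binary variables. Yang, Burden, Rajagopal, Sastry and Tomlin replaced this problem by one 0–1 linear program and certified its solution a posteriori under a concavity condition. We remove that condition and obtain an a priori guarantee of any prescribed additive accuracy $\epsilon$. For smooth data and arbitrary linear constraints, the problem reduces deterministically to $2^{O(1/\epsilon)}$ 0–1 linear programs, each with $O(1/\epsilon)$ additional inequalities. The implied constants depend on one smoothness bound, and not otherwise on $m$ or on the state dimension. For $l_0$-norm constraints, a fixed number of knapsack constraints and a class of totally unimodular constraints, we obtain an algorithm that is polynomial for every fixed accuracy. An unconditional lower bound shows that the exponent $1/\epsilon$ is optimal, even for linear systems with concave payoffs. The results apply to heterogeneous populations of nonlinear loads coupled through a power grid.

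## I. Introduction

Many decisions in the operation of an infrastructure are binary and remain in force while the system evolves. An operator chooses the sites that receive an actuator, or the loads that stay connected during the next dispatch interval. The value of each choice depends on the others, because all of them act on a shared state such as the grid frequency. Saturation and nonlinear feedback can make this dependence neither concave nor submodular.

Yang, Burden, Rajagopal, Sastry and Tomlin [1] formulated such decisions as the optimization of a *combinatorial dynamical system*. They linearize the payoff at one binary point and solve the resulting 0–1 linear program. Their main result [1, Theorem 2] certifies a fraction of the optimal payoff, provided that the linearization lies above the payoff. This hypothesis is hard to verify for nonlinear dynamics. Even when it holds, the fraction is known only afterwards and can be zero.

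Our approach is to linearize along a small family of reference trajectories and to use each linearization only where it is accurate. The first contribution is a performance guarantee that needs no concavity. For every integer $k\ge1$ we construct at most $2^{7k}$ polyhedra, each given by at most $6k$ inequalities, that cover the binary cube. On the binary points of each polyhedron, the payoff is affine up to an error $O(1/k)$. Solving one 0–1 linear program per polyhedron gives a feasible point and an upper bound on the optimum that differ in value by $O(1/k)$. The main step is a Picard iteration whose iterates are quantized at geometrically increasing resolutions, first for the state and then for the adjoint.

The second contribution is a deterministic algorithm for structured constraints. It satisfies the constraints exactly and solves no integer program. It also treats the selection of $K$ out of $m$ units, each with influence of order $1/K$, at cost $(2m/K)^{O(1/\epsilon)}$ times a polynomial.

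The third contribution is a pair of lower bounds. The dependence on $\epsilon$ and on $m/K$ is optimal up to a constant factor in the exponent, even under the concavity condition of [1]. In addition, linear programs over the original feasible set alone cannot give our guarantee unless their number is exponential in $m$.

In the control literature, Yang [2] applied the bound of [1] to refrigeration systems and obtained a $1-1/e$ guarantee for a particular linear model by proving submodularity. Sum-up rounding [3] has a priori error bounds, but it relies on switching in time, which is not allowed here. Binary trust-region descent [4] guarantees asymptotic stationarity. Bonnans et al. [5] find $O(1/m)$-optimal decisions for $m$ agents when the cost is a convex function of an aggregate in a Hilbert space. Our guarantee is global and allows both a nonconvex cost and nonlinear feedback through the aggregate.

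In combinatorial optimization, the plan of guessing a linearization, constraining it to be accurate and rounding is due to Arora, Karger and Karpinski [6]. They treat dense polynomial programs in time $m^{O(1/\epsilon^2)}$. For dense constraint satisfaction, the exponential factor can be reduced to $2^{O(1/\epsilon^2)}$ [7]. Barman [8] uses a similar plan for bilinear programs. These results concern explicit polynomials under different normalizations, and they neither contain ours nor follow from it. In approximation theory, [9] and [10] construct polynomial and piecewise polynomial surrogates for parametric equations. Their rates rest on decay of the influence of successive parameters, which we do not assume.

Several of our tools are classical. The error estimate is of dual-weighted residual type [11], and the weighted norm is Bielecki's [12]. The quantizers use subspace enumeration (e.g., [13]) and Maurey's sampling argument [14] with pairwise independent samples [15]. The rounding combines pipage rounding [16] with enumeration of large items [17]. The first lower bound hides a bump in the payoff [18] and restores concavity by a quadratic term, as in [19]. To our knowledge, the dimension-free piecewise linearization of a nonlinear flow and the resulting sharp complexity are new.

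Section II states the problem and recalls the earlier guarantee. Section III constructs the approximation and proves the main theorem. Section IV gives the algorithm, and Section V gives the lower bounds. Section VI treats a model of direct load control.

## II. Problem Setting

Let $x^\alpha$ denote the solution of

$$\dot x(t)=f(x(t),\alpha),\qquad x(0)=\mathbf x\in\mathbb R^n, \tag{1}$$

where $\alpha\in\{0,1\}^m$ is constant in time. The feasible set $\mathcal A:=\{\alpha\in\{0,1\}^m:\mathbf A\alpha\le\mathbf b\}$, with $\mathbf A\in\mathbb R^{l\times m}$, is assumed to be nonempty.

### A. Optimization of Combinatorial Dynamical Systems

The payoff in [1] has a running part and a terminal part. After appending the accumulated running payoff to the state and rescaling time, the problem becomes

$$J^{\rm OPT}:=\max_{\alpha\in\mathcal A}J(\alpha),\qquad J(\alpha):=q(x^\alpha(1)). \tag{2}$$

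We give $\mathbb R^n$ an arbitrary norm, $\mathbb R^d$ the Euclidean norm and $\mathbb R^n\times\mathbb R^d$ the sum of the two. These norms and the induced operator norms are written $|\cdot|$.

**Assumption 1.** The vector field has the form

$$f(x,\alpha)=F\Big(x,\sum_{i=1}^m\alpha_i g_i(x)\Big), \tag{3}$$

where $F:\mathbb R^n\times\mathbb R^d\to\mathbb R^n$ and $g_i:\mathbb R^n\to\mathbb R^d$. The maps $F$, $g_i$ and $q$ are differentiable, and there are $L\ge1$ and $w_1,\dots,w_m>0$ such that:

1. $F$, $DF$, $q$ and $Dq$ are $L$-Lipschitz, and $|F(\mathbf x,0)|\le L$;
2. $|g_i|\le w_i$ everywhere, and $g_i$ and $Dg_i$ are $w_i$-Lipschitz;
3. $\mathcal A\subseteq\mathcal W:=\{\alpha\in\{0,1\}^m:w^\top\alpha\le1\}$.

We set $\theta:=\max\{1,\sum_iw_i\}$. The basic case is $\theta=1$, in which $\mathcal W$ is the whole cube. If at most $K\le m$ units can be selected and $w_i=1/K$, then $\theta=m/K$.

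**Remark 1.** Every problem with twice continuously differentiable $f(\cdot,\alpha)$ and $q$, whose trajectories exist on $[0,1]$, can be put in this form with $\theta=1$. Take $g_i=\mathbf 1_i/m$, where $\mathbf 1_i$ is the $i$th unit vector, and let $F(x,u)$ be the multilinear extension of $f(x,\cdot)$ at $mu$. Then cut off $F$ and $q$ smoothly away from the finitely many trajectories. This leaves $J$ unchanged.

The results are useful when there is a representation whose $L$ does not grow with $m$. One such class consists of the additive systems $f=f_0+\sum_i\alpha_if_i$ of [1], when the $f_i$ and their first two derivatives have bounded total size in the Euclidean norm. Section VI gives another.

### B. The Guarantee of a Single Linearization

Fix $\bar\alpha\in\mathcal A$ and normalize $J(\bar\alpha)=0$. The hypothesis of [1] is

$$J(\alpha)\le DJ(\bar\alpha)^\top(\alpha-\bar\alpha)\qquad\text{for all }\alpha\in\{0,1\}^m, \tag{4}$$

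where $DJ$ is either of the two derivatives defined there. Let $\alpha'$ maximize the right-hand side over $\mathcal A$, with value $U_0$. If $U_0=0$, then $\bar\alpha$ is optimal. Otherwise, the better of $\alpha'$ and $\bar\alpha$ attains at least the fraction $\rho_0:=\max\{J(\alpha'),0\}/U_0$ of $J^{\rm OPT}$ [1, Theorem 2 and Corollary 1].

**Example 1.** Let $m$ be even, $\mathcal A=\{0,1\}^m$, $\dot x=\frac1m\sum_i\alpha_i$, $\mathbf x=0$ and $\bar\alpha=0$. For $q(x)=x(1-x)$, condition (4) holds, but $\alpha'=(1,\dots,1)$ and $\rho_0=0$, while $J^{\rm OPT}=1/4$. For $q(x)=x^2$, condition (4) fails, and $U_0=0$ although $\bar\alpha$ is the worst decision. After $q$ is modified outside $[0,1]$, both problems satisfy Assumption 1 with $\theta=1$ and an absolute constant $L$.

## III. Piecewise Linear Approximation for Optimization of Combinatorial Dynamical Systems

Assumption 1 holds throughout this section and the next. Fix an integer $k\ge1$ and put

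$$B:=Le^{5L},\qquad M:=LB,\qquad \Lambda:=12MB^2=12L^4e^{15L},\qquad \delta:=\frac{10^4\Lambda}{k}.$$

We make no attempt to optimize these constants. We will use the following count several times. If $\vartheta\ge1$ and $\tau>0$, then a set $S$ with at most $\vartheta\tau$ elements satisfies

$$\#\{I\subseteq S:\#I\le\tau\}\le\sum_{I\subseteq S}\vartheta^{\tau-\#I}\le\vartheta^\tau(1+1/\vartheta)^{\vartheta\tau}\le(e\vartheta)^\tau. \tag{5}$$

### A. Linearization along a Reference Pair

We regard the second argument of $F$ as an input. Let $h=1/k$, and let $\mathcal H=(\mathbb R^d)^k$ carry the inner product

$$\langle u,v\rangle:=h\sum_{t=0}^{k-1}e^{-10Lth}\,u_t^\top v_t .$$

Its norm is $\|\cdot\|$ and its closed unit ball is $\mathbb B$. Gradients and adjoints refer to this inner product. For $u\in\mathcal H$, define

$$y_0=\mathbf x,\qquad y_{t+1}=y_t+hF(y_t,u_t), \tag{6}$$

and set

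$$\Phi_i(u):=(g_i(y_t))_{t=0}^{k-1},\qquad \Phi_\alpha:=\sum_i\alpha_i\Phi_i,\qquad Q(u):=q(y_k).$$

These maps are continuously differentiable. A fixed point of $\Phi_\alpha$ turns (6) into the Euler scheme for (1).

**Lemma 1.** *The following hold for all $u,v\in\mathcal H$.*

*(a) $\|\Phi_i(u)\|\le w_i$, the map $\Phi_i$ is $(w_i/4)$-Lipschitz, and $Q$ is $M$-Lipschitz.*

*(b) The first-order remainders satisfy*

$$\begin{aligned}\|\Phi_i(u+v)-\Phi_i(u)-D\Phi_i(u)v\|&\le2w_iB^2\|v\|^2,\\ |Q(u+v)-Q(u)-\langle\nabla Q(u),v\rangle|&\le2LB^2\|v\|^2.\end{aligned}$$

*(c) For $\alpha\in\mathcal W$, the map $\Phi_\alpha$ has a unique fixed point $u^\alpha$, and $|J(\alpha)-Q(u^\alpha)|\le M/k$.*

The proof is in Appendix A.

**Definition 1.** A *reference pair* is a point $p=(u,\nu)\in\mathbb B\times\mathbb B$. With $\mu:=\nabla Q(u)+M\nu$, its *linearization* and its *residual* are

$$\begin{aligned}\ell_p(\alpha)&:=Q(u)+\langle\mu,\Phi_\alpha(u)-u\rangle,\\ E_p(\alpha)&:=\big(\Phi_\alpha(u)-u,\ M^{-1}D\Phi_\alpha(u)^*\mu-\nu\big)\in\mathcal H\oplus\mathcal H.\end{aligned} \tag{7}$$

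Both are affine in $\alpha$. The components of $E_p(\alpha)$ are the defects of $p$ in the state equation and in the adjoint equation for the decision $\alpha$. If $E_p(\bar\alpha)=0$, then $\ell_p$ is the discretized adjoint linearization at $\bar\alpha$ used in [1]. In general, $p$ need not come from any decision.

**Proposition 1.** *For every reference pair $p$ and every $\alpha\in\mathcal W$,*

$$|J(\alpha)-\ell_p(\alpha)|\le\Lambda\big(\|E_p(\alpha)\|^2+1/k\big). \tag{8}$$

*Proof.* Write $E_p(\alpha)=(r_1,r_2)$ and $v=u^\alpha-u$. Since $v=\Phi_\alpha(u^\alpha)-\Phi_\alpha(u)+r_1$ and $\Phi_\alpha$ is $\frac14$-Lipschitz, we have $\|v\|\le\frac43\|r_1\|$.

Consider $G(z):=Q(z)+\langle\mu,\Phi_\alpha(z)-z\rangle$. It satisfies

$$G(u)=\ell_p(\alpha),\qquad G(u^\alpha)=Q(u^\alpha),\qquad\nabla G(u)=Mr_2.$$

Lemma 1(b), together with $\|\mu\|\le2M$ and $L\le M$, gives

$$|Q(u^\alpha)-\ell_p(\alpha)|\le M\|r_2\|\|v\|+6MB^2\|v\|^2\le\Big(\frac23+\frac{32}3\Big)MB^2\|E_p(\alpha)\|^2.$$

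Now apply Lemma 1(c). ∎

### B. Construction of the Reference Pairs

By Proposition 1, it suffices to find a short list of pairs such that every decision has a residual of order $k^{-1/2}$ for one of them. We first quantize a sum of fixed vectors.

**Lemma 2.** *Let $\kappa\in\{1,\dots,k\}$, and let $v_1,\dots,v_m\in\mathcal H$ satisfy $\|v_i\|\le w_i$. One can construct at most $N^\kappa$ polyhedra $\mathcal C\subseteq\mathbb R^m$ that cover $\mathcal W$, each with a center $z\in\mathbb B$, such that*

$$\Big\|\sum_i\alpha_iv_i-z\Big\|\le\frac{13}{\sqrt\kappa}\qquad\text{for all }\alpha\in\mathcal C\cap\mathcal W. \tag{9}$$

*There are two deterministic constructions.*

*(a) If $\theta=1$, one can take $N=6$, with $2\kappa$ inequalities per polyhedron.*

*(b) For any $\theta\ge1$, one can take $N=(e\theta)^{13}$, with at most $N^\kappa$ inequalities per polyhedron.*

The proof is in Appendix B. In a dynamical system, the vectors to be summed depend on the unknown trajectory. The next lemma deals with this dependence. Early Picard iterates can be quantized coarsely, because later iterations contract their errors.

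**Lemma 3.** *Let $\Psi_i:\mathbb B\to\mathcal H$ be $(w_i/4)$-Lipschitz with $\|\Psi_i\|\le w_i$, and put $\Psi_\alpha=\sum_i\alpha_i\Psi_i$. One can construct at most $N^{4k/3}$ polyhedra $\mathcal C$ that cover $\mathcal W$, each with a center $z\in\mathbb B$, such that*

$$\|\Psi_\alpha(z)-z\|\le\frac{65}{\sqrt k}\qquad\text{for all }\alpha\in\mathcal C\cap\mathcal W.$$

*Each polyhedron has at most $8k/3$ inequalities in case (a) of Lemma 2, and at most $N^{4k/3}$ in case (b).*

*Proof.* We build a tree with levels $-1,0,\dots,j^*$, where $j^*=\lfloor\log_4k\rfloor$. The root has polyhedron $\mathbb R^m$ and center $0$. At a node of level $j-1$ with center $z'$, apply Lemma 2 with $v_i=\Psi_i(z')$ and $\kappa=4^j$. The children receive the resulting centers, and the resulting polyhedra intersected with that of the parent. The polyhedra of each level then cover $\mathcal W$. Since $\sum_{j=0}^{j^*}4^j\le4k/3$, the leaves satisfy the stated counts.

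For $\alpha\in\mathcal W$, the map $\Psi_\alpha$ is a $\frac14$-contraction of $\mathbb B$ into itself. Let $z^\alpha$ be its fixed point. We claim that

$$\|z^\alpha-z\|\le26\cdot2^{-j}$$

whenever $\alpha$ belongs to the polyhedron of a node of level $j$ with center $z$. This holds at the root. If it holds for the parent's center $z'$, then (9) gives

$$\|z^\alpha-z\|\le\|\Psi_\alpha(z^\alpha)-\Psi_\alpha(z')\|+\|\Psi_\alpha(z')-z\|\le\tfrac14\cdot52\cdot2^{-j}+13\cdot2^{-j},$$

which proves the claim. At a leaf, $2^{-j^*}\le2/\sqrt k$, so $\|\Psi_\alpha(z)-z\|\le\frac54\|z^\alpha-z\|\le65/\sqrt k$. ∎

**Theorem 1 (Piecewise Linearization).** *One can construct, deterministically and without using $\mathbf A$ or $\mathbf b$, polyhedra $\mathcal C_j$ that cover $\mathcal W$ and reference pairs $p_j$ such that*

$$\|E_{p_j}(\alpha)\|^2\le\frac{8450}k\quad\text{and}\quad|J(\alpha)-\ell_{p_j}(\alpha)|\le\delta\qquad\text{for all }\alpha\in\mathcal C_j\cap\mathcal W. \tag{10}$$

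*If $\theta=1$, there are at most $2^{7k}$ polyhedra, each with at most $6k$ inequalities. For any $\theta\ge1$, construction (b) makes both numbers at most $(e\theta)^{35k}$.*

*Proof.* Apply Lemma 3 to $\Psi_i=\Phi_i$, which is allowed by Lemma 1(a). For each resulting polyhedron $\mathcal C$ with center $u$, apply Lemma 3 again to

$$\Psi_i(\nu):=D\Phi_i(u)^*\big(M^{-1}\nabla Q(u)+\nu\big).$$

Its hypotheses hold because $\|D\Phi_i(u)\|\le w_i/4$ and $\|\nabla Q(u)\|\le M$. For each resulting polyhedron $\mathcal C'$ with center $\nu$, keep $\mathcal C\cap\mathcal C'$ and the pair $p=(u,\nu)$.

These intersections cover $\mathcal W$. On $\mathcal C\cap\mathcal C'\cap\mathcal W$, each component of $E_p$ has norm at most $65/\sqrt k$. This proves the first inequality in (10), and (8) gives the second. The counts follow from $6^{8/3}<2^7$, $16/3<6$ and $13\cdot8/3<35$. ∎

### C. Suboptimality Bounds

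The approximate problems are the 0–1 linear programs

$$\max_{\alpha\in\{0,1\}^m}\ \ell_{p_j}(\alpha)\qquad\text{subject to}\quad\mathbf A\alpha\le\mathbf b,\quad\alpha\in\mathcal C_j. \tag{11}$$

**Theorem 2 (Performance Guarantee).** *Suppose that Assumption 1 holds. Let $V$ be the largest optimal value among the feasible programs (11), let $\alpha^*$ attain it, and put $U:=V+\delta$. Then*

$$U-2\delta\le J(\alpha^*)\le J^{\rm OPT}\le U. \tag{12}$$

*Suppose also that $J(\bar\alpha)=0$ for some $\bar\alpha\in\mathcal A$, and let $\alpha_*$ be the better of $\alpha^*$ and $\bar\alpha$. Then either $\bar\alpha$ is optimal, or $\rho:=J(\alpha_*)/U$ satisfies*

$$\rho\,J^{\rm OPT}\le J(\alpha_*)\qquad\text{and}\qquad\rho\ge1-\frac{2\delta}{J^{\rm OPT}}. \tag{13}$$

*Proof.* An optimal decision $\alpha^{\rm OPT}$ lies in some $\mathcal C_j$. The corresponding program is feasible, and (10) gives

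$$J^{\rm OPT}\le\ell_{p_j}(\alpha^{\rm OPT})+\delta\le U.$$

Applying (10) to the program that produced $\alpha^*$ gives $J(\alpha^*)\ge V-\delta=U-2\delta$.

If $\bar\alpha$ is not optimal, then $0<J^{\rm OPT}\le U$ and $\rho\ge0$. Hence $\rho J^{\rm OPT}\le\rho U=J(\alpha_*)$, and $\rho\ge1-2\delta/U\ge1-2\delta/J^{\rm OPT}$. ∎

The choice $k=\lceil2\cdot10^4\Lambda/\epsilon\rceil$ gives additive accuracy $\epsilon$. The first inequality in (13) is a certificate of the kind given in [1], now valid without (4). The second shows in advance that this certificate tends to one at rate $1/k$. When (4) is known to hold, one may add $\alpha'$ to the candidates and replace $U$ by $\min\{U,U_0\}$. The certificate is then at least $\rho_0$ for every $k$.

## IV. Algorithms

For arbitrary constraints the programs (11) may be hard, as may the single program of [1]. We now avoid them for two families of constraints. Let

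$$\mathcal P:=\{\alpha\in[0,1]^m:\mathbf A\alpha\le\mathbf b,\ w^\top\alpha\le1\}.$$

### A. $l_0$-Norm, Totally Unimodular and Knapsack Constraints

**Assumption 2.** One of the following holds, with an integer $s\ge1$.

- (a) The vertices of $\mathcal P$ are binary, and adjacent vertices differ in at most $s$ entries.
- (b) All entries of $\mathbf A$ are nonnegative, and $s=l+2$.

If $\mathbf A$ is totally unimodular and $\mathbf b$ is integral, the inequality $w^\top\alpha\le1$ is redundant and the vertices of $\mathcal P$ are binary. The constraint $\underline K\le\|\alpha\|_0\le\overline K$, with integer bounds, satisfies (a) with $s=2$. The customer constraints of [1, Example 3] satisfy (a) with $s=3$, since their polytope is a product of three-dimensional polytopes and an $l_0$-norm polytope. Case (b) is the multidimensional knapsack constraint.

### B. Rounding and Complexity

By an *operation* we mean an elementary operation on real numbers, an evaluation of $F$, $g_i$, $q$ or one of their first derivatives, or the solution of a continuous linear program over a face of $\mathcal P$. We replace the added inequalities by the concave quadratic objective

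$$\varphi_p(\alpha):=\ell_p(\alpha)-\Lambda\|E_p(\alpha)\|^2.$$

By (8), every $\alpha\in\mathcal A$ satisfies

$$\varphi_p(\alpha)-\frac\Lambda k\le J(\alpha)\le\varphi_p(\alpha)+2\Lambda\|E_p(\alpha)\|^2+\frac\Lambda k. \tag{14}$$

**Lemma 4.** *Under Assumption 2, for every reference pair $p$ one can find $\alpha\in\mathcal A$ with*

$$\varphi_p(\alpha)\ge\max_{\mathcal A}\varphi_p-12\Lambda/k$$

*in $(e\theta)^{sk}\operatorname{poly}(k,m,n,d,l)$ operations.*

*Proof.* Write $\varphi=\varphi_p$ and $E_p(\alpha)=E_0+\sum_i\alpha_iE_i$. By (7) and Lemma 1(a), $\|E_0\|\le\sqrt2$ and $\|E_i\|\le\sqrt2w_i$. Hence, whenever $\alpha\ge0$ and $w^\top\alpha\le1$,

$$|\partial_i\varphi(\alpha)|\le2Mw_i+8\Lambda w_i\le9\Lambda w_i. \tag{15}$$

*Step 1: enumeration.* Call $i$ *heavy* if $w_i>1/(sk)$, and *light* otherwise. There are at most $\theta sk$ heavy indices, and a feasible decision selects at most $sk$ of them. By (5), there are at most $(e\theta)^{sk}$ such selections. Fixing the heavy entries accordingly defines faces of $\mathcal P$ that together contain $\mathcal A$. We apply the next two steps to each nonempty face $\mathcal F$ in this list and keep the best result.

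*Step 2: relaxation.* We use the Frank–Wolfe bound [20, Theorem 1]. Suppose that the first-order remainder of a concave function, along every step $\gamma(\alpha''-\alpha)$ with $\alpha,\alpha''\in\mathcal F$ and $\gamma\in[0,1]$, is at most $C\gamma^2/2$ in absolute value. Then $t$ iterations, each solving one linear program, leave a gap of at most $2C/(t+2)$.

For $\varphi$, this remainder is $\Lambda\gamma^2\|\sum_i(\alpha''_i-\alpha_i)E_i\|^2\le8\Lambda\gamma^2$. Thus $32k$ iterations give $\beta\in\mathcal F$ with $\varphi(\beta)\ge\max_{\mathcal F}\varphi-\Lambda/k$.

*Step 3: rounding.* Define

$$\psi(\alpha):=\varphi(\alpha)-\frac{2\Lambda}k\sum_iw_i\alpha_i(1-\alpha_i).$$

On $\mathcal P$ we have $\varphi-2\Lambda/k\le\psi\le\varphi$. If $z\in\mathbb R^m$ is supported on at most $s$ light indices, the Cauchy–Schwarz inequality gives

$$\Big\|\sum_iz_iE_i\Big\|^2\le2\Big(\sum_{i:z_i\ne0}w_i\Big)\sum_iw_iz_i^2\le\frac2k\sum_iw_iz_i^2.$$

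Therefore $\psi$ is convex along $z$. Any segment through $\beta$ in this direction has an endpoint at which $\psi$ is at least $\psi(\beta)$.

In case (a), while $\beta$ is not a vertex, let $\mathcal G$ be the smallest face of $\mathcal F$ containing it. Let $z$ be the direction of an edge of $\mathcal G$. This is also an edge of $\mathcal P$, so $z$ is supported on at most $s$ light indices. Move $\beta$ to the endpoint of $\mathcal G\cap(\beta+\mathbb Rz)$ with the larger value of $\psi$. The dimension of the smallest face decreases, so a binary point is reached within $m$ moves.

To find an edge of $\mathcal G$, repeatedly fix a nonconstant coordinate at $0$ or $1$ so that more than one point remains. This is possible while the current face has at least three vertices, and it can be tested by linear programming.

In case (b), while $\beta$ has at least $s=l+2$ fractional entries, choose $z\ne0$ supported on $s$ of them with $\mathbf Az=0$ and $w^\top z=0$. Move to the endpoint of $[0,1]^m\cap(\beta+\mathbb Rz)$ with the larger value of $\psi$. This point lies in $\mathcal F$ and has fewer fractional entries. Finally, set the remaining fractional entries to zero. The result is feasible because $\mathbf A\ge0$. Fewer than $s$ light entries change in this last step, so by (15) it costs at most $9\Lambda/k$.

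In both cases the total loss in $\varphi$ is at most $(1+2+9)\Lambda/k$. ∎

**Algorithm 1.**

1. Construct the reference pairs of Theorem 1, using Lemma 2(b).
2. For each pair $p$, compute a point $\alpha^p\in\mathcal A$ by Lemma 4.
3. Return the point $\alpha^p$ with the largest value of $\varphi_p(\alpha^p)$.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 returns $\alpha\in\mathcal A$ with $J(\alpha)\ge J^{\rm OPT}-2\delta$. It is deterministic and uses $(2\theta)^{O(sk)}\operatorname{poly}(m,n,d,l)$ operations, with absolute implied constants.*

*Proof.* Let $p$ be a pair whose polyhedron contains $\alpha^{\rm OPT}$. By (14), Lemma 4 and (10),

$$J(\alpha)\ge\varphi_p(\alpha^p)-\frac\Lambda k\ge\varphi_p(\alpha^{\rm OPT})-\frac{13\Lambda}k\ge J^{\rm OPT}-\frac{16914\Lambda}k\ge J^{\rm OPT}-2\delta.$$

The trees in Theorem 1 have $(2\theta)^{O(k)}$ nodes. At each node, the vectors $v_i$ are computed from (6) and the chain rule. The construction in Appendix B then takes $(2\theta)^{O(k)}\operatorname{poly}(m,d)$ operations. Lemma 4 bounds the remaining work. ∎

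## V. Comparison with Concavity

One might expect the concavity used in [1] to allow a much cheaper guarantee. We show that, in the worst case, it removes neither the exponential cost nor the need for more than linear optimization over $\mathcal A$.

### A. Computational Complexity

**Theorem 4.** *Let $L\ge1$, $\theta_0\ge1$ and $0<\epsilon\le10^{-3}$. There is a family of problems with common linear dynamics and a common constraint $\|\alpha\|_0=K$ that has the following properties.*

*(a) Each problem satisfies Assumption 1 with this $L$ and with $\theta\le\theta_0$, and its payoff $J$ is concave on $\mathbb R^m$.*

*(b) Suppose that a randomized algorithm learns about $q$ only by evaluating it and its derivatives at no more than $Z$ points. If, on every problem of the family, it returns a feasible point within $\epsilon$ of the optimum with probability at least $2/3$, then*

$$Z\ge\tfrac23\,(2\theta_0)^{e^{2L}/(40000\,\epsilon)}-1.$$

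*Proof.* Put

$$b=\lfloor2\theta_0\rfloor,\qquad a=\frac{e^L-1}2,\qquad K=\Big\lfloor\frac{a^2}{200\epsilon}\Big\rfloor,\qquad n=d=m=bK.$$

Then $b\ge2$, $a^2\ge e^{2L}/11$ and $K\ge a^2/(400\epsilon)\ge a^2$. Use the Euclidean norm on $\mathbb R^n$, and take

$$\mathbf x=0,\qquad F(x,u)=L(x+u),\qquad g_i=\frac{\mathbf 1_i}{2K},\qquad w_i=\frac1{2K}.$$

Thus $\theta=b/2$ and $x^\alpha(1)=a\alpha/K$. All feasible terminal states have the same norm $a/\sqrt K\le1$.

Split the indices into $K$ blocks of size $b$. Identify a word in $\{1,\dots,b\}^K$ with the feasible decision that selects the indicated index in each block. By (5), at most $(8eb)^{K/8}\le b^{3K/4}$ words lie within Hamming distance $K/8$ of a given word. A greedy choice therefore gives a set $\Sigma$ of at least $b^{K/4}$ words with pairwise distances greater than $K/8$.

Their terminal states are more than $2\varrho$ apart, where $\varrho:=a/(4\sqrt K)\le1/4$. Hence the closed balls $\mathcal B_\sigma$ of radius $\varrho$ about $x^\sigma(1)$, for $\sigma\in\Sigma$, are disjoint.

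Let $q_0(x)=-|x|^2/4$ for $|x|\le2$, and $q_0(x)=1-|x|$ otherwise. This function is concave, and its gradient is $\frac12$-Lipschitz and bounded by one. Define

$$q_\sigma(x):=q_0(x)+\frac{\varrho^2}{12}\Big(1-\frac{|x-x^\sigma(1)|^2}{\varrho^2}\Big)_+^3.$$

With $\tau=|x-x^\sigma(1)|^2/\varrho^2\le1$, the Hessian of the added term has eigenvalues $-\frac12(1-\tau)^2$ and $\frac12(1-\tau)(5\tau-1)$. Both lie in $[-\frac12,\frac12]$, so the gradient of this term has norm at most $\varrho/2\le1/8$. On $\mathcal B_\sigma$ we have $D^2q_0=-\frac12I$ and $|\nabla q_0|\le5/8$. It follows that $q_\sigma$ is concave and that $q_\sigma$ and $Dq_\sigma$ are $1$-Lipschitz. Since $x^\alpha(1)$ is linear in $\alpha$, this proves (a).

The function $q_0$ is constant on the feasible terminal states. Under $q_\sigma$, the decision $\sigma$ exceeds that constant by $a^2/(192K)>\epsilon$. A successful output must therefore have its terminal state in $\mathcal B_\sigma$.

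Fix the random choices of the algorithm and run it on $q_0$ for at most $Z$ evaluations. The evaluation points and the terminal state of the output, if there is one, meet at most $Z+1$ of the balls. For every other $\sigma$, the run on $q_\sigma$ is identical and fails. Averaging over $\sigma$ and the random choices gives $Z+1\ge\frac23b^{K/4}$. Finally, $b^2\ge2\theta_0$ and $K/8\ge e^{2L}/(35200\epsilon)$. ∎

Algorithm 1 evaluates $q$ and $Dq$ at no more than $(e\theta)^{35k}$ points. Under $l_0$-norm constraints, the logarithm of the optimal worst-case number of evaluations is therefore

$$\Theta\big(\epsilon^{-1}\log(2\theta)\big)$$

for fixed $L$ and small $\epsilon$, with or without concavity. Theorem 4 also shows that the constant in this expression must grow exponentially with $L$.

### B. Linear Programs over the Original Feasible Set

The method of [1], and any repetition of it at new points, uses $\mathcal A$ only by maximizing linear functions over it.

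**Proposition 2.** *Consider the concave problem of Example 1 with $m=20j$ and an unknown feasible set $\mathcal A$. Suppose that a randomized algorithm accesses $\mathcal A$ only through at most $Z$ calls to an oracle that returns a maximizer of a given linear function. Suppose also that, for every $\mathcal A$ and every such oracle, it returns a feasible point with error less than $1/400$ with probability at least $2/3$. Then $Z\ge\frac23e^{m/20}-1$.*

*Proof.* Let $\mathcal A_0$ consist of the binary vectors with at most $9j$ or at least $11j$ ones. Let $\mathcal A=\mathcal A_0\cup\{\sigma\}$, where $\sigma$ is uniformly distributed among the vectors with $10j$ ones. Like any subset of the cube, $\mathcal A$ can be described by linear inequalities. Since $J(\alpha)=\frac14-(\|\alpha\|_0/m-\frac12)^2$, the only successful output is $\sigma$. The oracle returns a predetermined maximizer over $\mathcal A_0$ unless $\sigma$ is strictly better.

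Fix an objective $c$, with its entries ordered so that $c_1\ge\dots\ge c_m$. If the number of positive entries is at most $9j$ or at least $11j$, then $\mathcal A_0$ contains a maximizer over the whole cube. Otherwise, selecting the first $9j$ indices loses at most $2jc_{9j}$ against that maximum. Each zero of $\sigma$ among these indices loses at least $c_{9j}>0$.

Thus $\sigma$ is returned only if it has fewer than $2j$ zeros among the first $9j$ indices, whereas the mean is $4.5j$. Hoeffding's inequality for sampling without replacement [21] bounds the probability of a downward deviation $\tau$, in a sum of $r$ binary draws, by $e^{-2\tau^2/r}$. Here this is at most $e^{-j}$.

Fix the random choices and run the algorithm on $\mathcal A_0$. Each call would be answered differently on $\mathcal A$ with probability at most $e^{-j}$. The output of this run equals $\sigma$ with probability at most $\binom{20j}{10j}^{-1}\le e^{-j}$. The success probability is therefore at most $(Z+1)e^{-j}$. ∎

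## VI. Application to Direct Load Control: Loads Coupled through the Grid

Consider $m$ loads with private states $\xi_i$, such as temperatures, and a shared state $\omega$, which may include grid frequencies:

$$\dot\xi_i=a_i(\xi_i,\omega,z,\alpha_i),\qquad\dot\omega=a_0(\omega,z),\qquad z=\frac1m\sum_{i=1}^mb_i(\xi_i,\alpha_i). \tag{16}$$

The payoff is $J(\alpha)=q(\omega(1))$. The average discomfort of the customers can be accumulated in one coordinate of $\omega$. Each decision has an effect of order one on its own load, but the following change of state still gives a constant $L$ independent of $m$.

**Corollary 1.** *Suppose that, for each value of $\alpha_i$, the maps $a_0$, $a_i$, $b_i$ and $q$ are twice continuously differentiable. Suppose that they and their first two derivatives are bounded by $\Gamma\ge1$ in Euclidean norms. Then Theorem 2 applies to (16) with $\theta=1$ and with $L$ depending only on $\Gamma$. Under Assumption 2, a feasible decision within $\epsilon\le1$ of the optimum can be found in $2^{O_\Gamma(s/\epsilon)}$ times polynomially many operations.*

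*Proof.* Give each load an OFF copy $\xi_i^0$ and an ON copy $\xi_i^1$, both starting at $\xi_i(0)$. Let $x=(\omega,(\xi_i^0,\xi_i^1)_i)$, with the maximum of the Euclidean norms of its blocks as norm. Put $w_i=1/m$ and

$$g_i(x)=\frac{b_i(\xi_i^1,1)-b_i(\xi_i^0,0)}{2\Gamma m},\qquad\zeta(x,u)=\frac1m\sum_ib_i(\xi_i^0,0)+2\Gamma u.$$

Let the blocks of $F(x,u)$ be $a_0(\omega,\zeta)$ and $a_i(\xi_i^j,\omega,\zeta,j)$ for $j=0,1$.

When $u=\sum_i\alpha_ig_i(x)$, we have $\zeta=\frac1m\sum_ib_i(\xi_i^{\alpha_i},\alpha_i)$. Thus $(\omega,(\xi_i^{\alpha_i})_i)$ solves (16), and the payoff is unchanged. Conditions 2 and 3 of Assumption 1 hold by construction. The first two derivatives of $\zeta$ are bounded by $2\Gamma$. By the chain rule, each block of $F$ and its first two derivatives are bounded in terms of $\Gamma$ alone. The same bounds hold for $F$ in the maximum norm, which gives condition 1. Now apply Theorems 2 and 3. ∎

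A target band for the total power of equally rated loads is an $l_0$-norm constraint. A power cap for unequally rated loads is a knapsack constraint. Both are covered.

## VII. Conclusion

The payoff of a smooth combinatorial dynamical system is affine up to an error $\epsilon$ on each of $(2\theta)^{O(1/\epsilon)}$ explicit polyhedral cells. This gives an a priori suboptimality bound and a computable certificate without concavity. For structured constraints it also gives a deterministic approximation scheme whose dependence on $\epsilon$ and $\theta$ is optimal up to a constant factor in the exponent.

The results have three limitations. The constants are too large for direct numerical use. We do not obtain a polynomial algorithm for all totally unimodular constraints. Finally, in networks with strong coupling between individual neighbors, $L$ may grow with $m$, and the bounds are then no longer dimension-free.

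## References

[1] I. Yang, S. A. Burden, R. Rajagopal, S. S. Sastry and C. J. Tomlin, "Approximation algorithms for optimization of combinatorial dynamical systems," arXiv:1409.7861, 2014; *IEEE Trans. Automat. Control*, vol. 61, 2016. Statement numbers refer to the arXiv version.

[2] I. Yang, "Online combinatorial optimization for interconnected refrigeration systems: Linear approximation and submodularity," arXiv:1604.06958, 2016.

[3] S. Sager, H. G. Bock and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Math. Program.*, vol. 133, 2012.

[4] M. Hahn, S. Leyffer and S. Sager, "Binary optimal control by trust-region steepest descent," *Math. Program.*, vol. 197, 2023.

[5] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer and C. Wan, "Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution," arXiv:2204.02366, 2022.

[6] S. Arora, D. Karger and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Comput. System Sci.*, vol. 58, 1999.

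[7] C. Mathieu and W. Schudy, "Yet another algorithm for dense max cut: Go greedy," in *Proc. SODA*, 2008.

[8] S. Barman, "Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem," arXiv:1406.2296, 2014.

[9] M. Hansen and C. Schwab, "Sparse adaptive approximation of high dimensional parametric initial value problems," *Vietnam J. Math.*, vol. 41, 2013.

[10] A. Bonito, A. Cohen, R. DeVore, D. Guignard, P. Jantsch and G. Petrova, "Nonlinear methods for model reduction," arXiv:2005.02565, 2020.

[11] R. Becker and R. Rannacher, "An optimal control approach to a posteriori error estimation in finite element methods," *Acta Numerica*, vol. 10, 2001.

[12] A. Bielecki, "Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires," *Bull. Acad. Polon. Sci.*, vol. 4, 1956.

[13] S. Arora, B. Barak and D. Steurer, "Subexponential algorithms for unique games and related problems," in *Proc. FOCS*, 2010.

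[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[15] B. Chor and O. Goldreich, "On the power of two-point based sampling," *J. Complexity*, vol. 5, 1989.

[16] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

[17] A. M. Frieze and M. R. B. Clarke, "Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses," *European J. Oper. Res.*, vol. 15, 1984.

[18] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] P. L. Hammer and A. A. Rubin, "Some remarks on quadratic programming with 0–1 variables," *Rev. Française Informat. Recherche Opérationnelle*, vol. 4, 1970.

[20] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013.

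[21] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

## Appendix A. Proof of Lemma 1

For a sequence $\Delta$ in $\mathbb R^n$, we also write $\|\Delta\|^2=h\sum_{t<k}e^{-10Lth}|\Delta_t|^2$.

*(a)* The bound $\|\Phi_i(u)\|\le w_i$ follows from $|g_i|\le w_i$. Let $\Delta_t=y_t(u+v)-y_t(u)$. Then $\Delta_0=0$ and $|\Delta_{t+1}|\le(1+hL)|\Delta_t|+hL|v_t|$, so

$$|\Delta_t|\le hL\sum_{j<t}e^{L(t-j)h}|v_j|.$$

After multiplication by $e^{-5Lth}$, the right-hand side is the convolution of $(e^{-5Ljh}|v_j|)_j$ with a kernel of total mass at most

$$hL\sum_{j\ge1}e^{-4Ljh}=\frac{hL}{e^{4Lh}-1}\le\frac14.$$

Young's convolution inequality gives the first bound below. The second follows from $e^{L(t-j)h}\le e^{5L}e^{-5Ljh}$ and the Cauchy–Schwarz inequality:

$$\|\Delta\|\le\tfrac14\|v\|,\qquad\max_{t\le k}|\Delta_t|\le B\|v\|. \tag{17}$$

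The Lipschitz bounds for $\Phi_i$ and $Q$ follow from those for $g_i$ and $q$.

*(b)* Let $R_t=\Delta_t-Dy_t(u)v$. Then $R_0=0$, and Taylor's formula for $F$ gives

$$|R_{t+1}|\le(1+hL)|R_t|+\frac{hL}2\big(|\Delta_t|+|v_t|\big)^2.$$

Using $e^{L(t-j)h}\le e^{10L}e^{-10Ljh}$ and (17), we obtain, for all $t\le k$,

$$|R_t|\le\frac L2e^{10L}\big(\|\Delta\|+\|v\|\big)^2\le B^2\|v\|^2.$$

If a map $\chi$ and its derivative are $c$-Lipschitz, it follows that

$$|\chi(y_t+\Delta_t)-\chi(y_t)-D\chi(y_t)Dy_t(u)v|\le\frac c2|\Delta_t|^2+c|R_t|\le2cB^2\|v\|^2.$$

Take $\chi=g_i$ for $t<k$, and $\chi=q$ for $t=k$.

*(c)* For $\alpha\in\mathcal W$, part (a) shows that $\Phi_\alpha$ is a $\frac14$-contraction of $\mathcal H$. At its unique fixed point, (6) reads $y_{t+1}=y_t+hf(y_t,\alpha)$.

The field $f(\cdot,\alpha)$ is $2L$-Lipschitz, and $|f(\mathbf x,\alpha)|\le2L$. By Gronwall's inequality, $|\dot x^\alpha|\le2Le^{2L}$ on $[0,1]$. The errors $\varepsilon_t=|x^\alpha(th)-y_t|$ therefore satisfy

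$$\varepsilon_0=0,\qquad\varepsilon_{t+1}\le(1+2Lh)\varepsilon_t+2L^2e^{2L}h^2.$$

Hence $\varepsilon_k\le Le^{4L}h$, and $|J(\alpha)-Q(u^\alpha)|\le L^2e^{4L}h\le M/k$. ∎

## Appendix B. Proof of Lemma 2

Write $v(\alpha)=\sum_i\alpha_iv_i$. This vector belongs to $\mathbb B$ for $\alpha\in\mathcal W$.

### A. The Case $\theta=1$

The operator $Ty=\sum_iw_i^{-1}\langle v_i,y\rangle v_i$ is positive semidefinite and has trace at most $\sum_iw_i\le1$. Let $\phi_1,\phi_2,\dots$ be an orthonormal eigenbasis, ordered by decreasing eigenvalue. It has $dk\ge\kappa$ elements. For $y\in\mathcal H$ and binary $\alpha$, the Cauchy–Schwarz inequality gives

$$|\langle y,v(\alpha)\rangle|\le\sum_i|\langle y,v_i\rangle|\le\langle y,Ty\rangle^{1/2}. \tag{18}$$

All eigenvalues after the first $\kappa$ are at most $1/\kappa$. By (18), the component of $v(\alpha)$ orthogonal to $\phi_1,\dots,\phi_\kappa$ has norm at most $\kappa^{-1/2}$. Taking $y=\sum_{j\le\kappa}\pm\phi_j$ in (18), with suitable signs, also gives

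$$\sum_{j\le\kappa}|\langle\phi_j,v(\alpha)\rangle|\le1. \tag{19}$$

For each $a\in\mathbb Z^\kappa$ with $\|a\|_1\le\kappa$, define

$$z_a=\frac1\kappa\sum_{j\le\kappa}a_j\phi_j\in\mathbb B,\qquad\mathcal C_a=\big\{\alpha\in\mathbb R^m:|\kappa\langle\phi_j,v(\alpha)\rangle-a_j|\le1\text{ for }j\le\kappa\big\}.$$

Rounding each $\kappa\langle\phi_j,v(\alpha)\rangle$ toward zero and using (19) shows that these polyhedra cover the binary cube. For binary $\alpha\in\mathcal C_a$,

$$\|v(\alpha)-z_a\|^2\le\kappa\cdot\kappa^{-2}+\kappa^{-1}=2/\kappa,$$

which implies (9). The number of polyhedra is at most $\sum_{a\in\mathbb Z^\kappa}2^{\kappa-\|a\|_1}=6^\kappa$. ∎

### B. The General Case

Choose a prime $P$ with $m<P\le2m$, and put $\pi_i=\lceil P\min\{1,\kappa w_i\}\rceil/P$. For each of the $P^2$ seeds $(a,b)\in\{0,\dots,P-1\}^2$, let

$$S=\{i:(a+bi)\bmod P<P\pi_i\}.$$

If $\#S\le12\kappa\theta$, the *list* of this seed consists of the vectors $\sum_{i\in I}v_i/\pi_i$ with $I\subseteq S$ and $\#I\le12\kappa$. Otherwise its list is empty. By (5), each list has at most $(e\theta)^{12\kappa}$ points.

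Fix $\alpha\in\mathcal W$ and draw a seed uniformly. The events $i\in S$ are pairwise independent, with probabilities $\pi_i\le\kappa w_i+1/m$. Let $I=\{i\in S:\alpha_i=1\}$. Then $\mathbb E\,\#S\le2\kappa\theta$ and $\mathbb E\,\#I\le2\kappa$. Moreover,

$$\mathbb E\Big\|\sum_{i\in I}\frac{v_i}{\pi_i}-v(\alpha)\Big\|^2=\sum_i\alpha_i\|v_i\|^2\,\frac{1-\pi_i}{\pi_i}\le\frac1\kappa,$$

because $\pi_i\ge\kappa w_i$ whenever $\pi_i<1$. By Markov's inequality, each of these three random quantities exceeds six times its bound with probability at most $1/6$. Thus at least half of the lists contain a point within $\eta:=\sqrt{6/\kappa}$ of $v(\alpha)$.

Call a listed point *popular* if at least half of the lists contain a point within $2\eta$ of it. By the triangle inequality, every $v(\alpha)$ with $\alpha\in\mathcal W$ is within $\eta$ of a popular point. Choose greedily a maximal set $Y$ of popular points with pairwise distances greater than $4\eta$. Every such $v(\alpha)$ is then within $5\eta<13/\sqrt\kappa$ of $Y$.

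The closed balls of radius $2\eta$ about the points of $Y$ are disjoint, and each contains at least $P^2/2$ list entries. Therefore

$$\#Y\le2(e\theta)^{12\kappa}\le(e\theta)^{13\kappa}.$$

Replace the points of $Y$ by their projections onto $\mathbb B$, which does not increase their distances to any $v(\alpha)\in\mathbb B$. For $z\in Y$, let

$$\mathcal C_z=\big\{\alpha\in\mathbb R^m:2\langle v(\alpha),z'-z\rangle\le\|z'\|^2-\|z\|^2\text{ for all }z'\in Y\big\}.$$

This is the set of $\alpha$ for which $z$ is a nearest point of $Y$ to $v(\alpha)$. These polyhedra cover $\mathcal W$ and satisfy (9).

The construction enumerates all seeds, so it is deterministic. It requires only the pairwise distances among at most $4m^2(e\theta)^{12\kappa}$ points of $\mathcal H$ and the projections of the selected points. ∎
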